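\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Perfect Subset Privacy in Integer Linear Computation: Lower Bounds and Schemes via Non-Rigid Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Ramkumar and Raviv showed that a user who keeps a short key can store~$n$ uniform symbols with an untrusted provider, hide every~$r$ of them perfectly, and later obtain any low-degree polynomial of the data from one short reply. Their arithmetic is that of the finite field on which the data is uniform. We ask how far this extends to integer arithmetic, in the same one-round model. For~$n$ uniform bits, any~$r\ge2$, and exact computation of linear functions with integer coefficients bounded by~$n$, we prove that every scheme with~$M\le n/4$ bits of side information downloads~$\Omega(\min\{n,(n\log n)/M\})$ bits. Hence, with a logarithmic key, retrieving all the data is optimal up to a constant factor. A similar bound holds for approximate answers and small leakage. Longer side information, which may depend on the data, does help. Using non-rigid matrices and a second lower bound, we show that this task admits side information~$o(n)$ together with download~$n^{o(1)}$ if and only if~$r=n^{o(1)}$. For~$r\in\{2,3\}$, side information~$n^\mu$ already saves a polynomial factor in download, for every fixed~$\mu>0$.
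\end{abstract}
\begin{IEEEkeywords}
Perfect subset privacy, coded computing, download cost, matrix rigidity.
\end{IEEEkeywords}

\section{Introduction}

Many of the computations that users delegate to service providers are counts, averages and weighted scores, whose values are ordinary integers. Information-theoretic privacy tools, on the other hand, work over finite fields. In coded computing it is customary to reconcile the two by embedding the data in a prime field so large that no wrap-around occurs~\cite{yu,so}. This is harmless when privacy comes from uniform masks as long as the data, since such masks work for every data distribution.

Deng, Ramkumar and Raviv~\cite{drr} introduced a setup in which such masks are unavailable. The user faces a single provider, whose administrator and workers all collude, and can afford to keep only a short key. The guarantee is \textit{perfect subset privacy}~\cite{rg}: the upload is independent of any~$r$ data symbols. For data which is uniform on~$\bF_q^n$, they compute polynomials over~$\bF_q$ at a download cost equal to the dimension of a Reed-Muller code. For~$q=2$, and fixed~$r$ and degree, the key has~$O(\log n)$ bits and the download is polylogarithmic in~$n$.

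Data which is embedded so as to avoid wrap-around is far from uniform on the field, so this result does not apply to it. Tarnopolsky et al.~\cite{tdrrc} extended it to non-uniform data with small leakage. However, their key is at least as long as the entropy deficiency of the data, which is~$\Omega(n)$ for bits embedded in a field of odd size. To the best of our knowledge, it was not known whether a subset-private user with a short key can obtain even a weighted count from a short reply.

We show that the user cannot, for any encoding, as soon as pairs of symbols are protected. The reason is that the datasets which the provider considers possible must be pairwise independent across coordinates. Over~$\bF_2$ they can lie in a space of logarithmic dimension, but over the reals they are nearly orthogonal. A reply must serve all of them, and we turn this into a lower bound of roughly~$n/M$ on the download, where~$M$ is the length of the side information.

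One may suspect that the division by~$M$ is a weakness of the proof, and that the user must either store or download a constant fraction of the data. This is false. Nearly orthogonal sign vectors can be close to a small subspace in Hamming distance, as Alman and Williams~\cite{aw} discovered for the Walsh-Hadamard matrix. If the masks have this property, the provider can answer for the subspace, and the user can fix the answer using a few stored data bits. We construct such masks for general~$r$, and determine for which~$r$ sublinear side information allows subpolynomial download.

Section~\ref{sec:problem} gives the model and summarizes the results. Section~\ref{sec:lower} proves the lower bounds for short side information, and Section~\ref{sec:schemes} presents the schemes. Section~\ref{sec:long} proves the lower bound for long side information and derives the threshold.

\section{Problem statement}\label{sec:problem}

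\subsection{The computation model}

The data~$X=(X_1,\ldots,X_n)$ has i.i.d.\ entries. Except in Lemma~\ref{lem:copies} and Theorem~\ref{thm:approx}, these are uniform bits, which we write as~$\pm1$. A linear function of the~$\pm1$ version and the same function of the~$0/1$ version determine each other.

In the \textit{storage phase}, the user applies an arbitrary randomized map to~$X$ and obtains a pair~$(\tX,K)$. The upload~$\tX$, which takes values in any finite set, goes to the provider. The user keeps only the side information~$K\in\{0,1\}^M$, where~$M\ge1$. We allow~$K$ to depend on the data, as it does in the syndrome variant of~\cite[App.~A]{drr}.

In the \textit{computation phase}, the user announces a function~$f$, chosen independently of~$(X,\tX,K)$. The provider returns an answer~$\cA=\cA(\tX,f)\in\{0,1\}^D$, and the user outputs a value~$\phi(\cA,K,f)$. As in~\cite{drr}, there is no further interaction. The functions of interest are
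\[
f_w(x)\triangleq\sum_{i=1}^n w_ix_i,\qquad w\in\mathbb{Z}^n,
\]
evaluated over the integers. Lower bounds for them apply to every class of polynomials which contains them.

Logarithms and information are in base two, $h$ is the binary entropy function, $\odot$ is the entrywise product, and~$|\cdot|$ is the Euclidean norm of a vector. For matrices, $\ip{\cdot}{\cdot}$ and~$\|\cdot\|_F$ are the Frobenius inner product and norm.

\subsection{Perfect subset privacy}

\begin{definition}[\cite{rg}]
A scheme is \emph{$r$-subset private} if~$I(X_\cR;\tX)=0$ for every~$\cR\subseteq[n]$ of size~$r$.
\end{definition}

The case~$r=1$ is the perfect sample privacy of~\cite{rrg}, and it is easy in our setting. The user uploads~$X$ or~$-X$ according to a secret bit, and downloads~$f_w(\tX)$. We therefore assume~$2\le r\le n$.

\subsection{Performance metrics}

For a positive integer~$W$, an \textit{$(n,r,W)$-scheme} is an~$r$-subset private scheme for uniform~$X\in\{\pm1\}^n$ which outputs~$f_w(X)$ without error for every~$w\in\{-W,\ldots,W\}^n$. We measure its \textbf{side information}~$M$ and its \textbf{download cost}~$D$, both in bits. The lower bounds do not depend on how the provider uses its workers.

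The benchmark is the binary encoding of~\cite{drr}. Let~$G\in\bF_2^{m\times n}$ be a matrix in which any~$r$ columns are linearly independent, and let
\begin{equation}\label{eq:mask}
\tX=X\odot e(k),\qquad e_i(k)\triangleq(-1)^{(kG)_i},
\end{equation}
where~$k\in\bF_2^m$ is uniform and independent of~$X$. We call~$e(k)$ a \textit{mask}. Since~$k$ is independent of~$\tX$ and any~$r$ entries of the mask are uniform, this encoding is~$r$-subset private. For fixed~$r$, BCH codes give~$m=O(\log n)$. Downloading~$\tX$ itself yields an~$(n,r,W)$-scheme with~$M=m$ and~$D=n$.

\subsection{Our contributions}

Our results are as follows, and Table~\ref{tab:summary} lists the resulting bounds.
\begin{itemize}
\item Every~$(n,2,W)$-scheme with~$M\le n/4$ has~$D=\Omega(\min\{n,n\log(2W+1)/M\})$. If~$K$ is independent of the data and also independent of the upload, and~$W\to\infty$, then~$D\ge(1-o(1))n$ for any key length (Corollary~\ref{cor:exact}).
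\item For fixed~$r$ and~$C\log n\le M\le cn/t$, with suitable constants~$c$ and~$C$, estimating signed sums of~$t$ bits with leakage~$\epsilon\le1$ costs~$\Theta(\min\{t,1/\epsilon\})$ bits (Corollary~\ref{cor:tight}). The lower bound holds for all bounded i.i.d.\ data over a finite alphabet (Theorem~\ref{thm:approx}).
\item For every fixed~$r$ there are~$(n,r,n)$-schemes in which both~$M$ and~$D$ are polynomially smaller than~$n$. For~$r\le3$, the side information can be any fixed positive power of~$n$ (Theorem~\ref{thm:hadamard} and Corollary~\ref{cor:params}).
\item For polynomially bounded~$W$, there are~$(n,r,W)$-schemes with~$M=o(n)$ and~$D=n^{o(1)}$ if and only if~$r=n^{o(1)}$ (Corollary~\ref{cor:threshold}).
\end{itemize}
The schemes are for linear functions only, and we make no claim about their running time.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
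\hline
Side information & Privacy & Lower bound on~$D$ & Upper bound on~$D$\\
\hline
The key of~\eqref{eq:mask} alone & $r\ge2$ & $(1-o(1))n$ & $n$\\
\hline
$C\log n$, $C$ large & $r\ge2$ fixed & $\Omega(n)$ & $n$\\
\hline
$n^\mu$, $0<\mu<1$ & $r\in\{2,3\}$ & $\Omega(n^{1-\mu}\log n)$ & $n^{1-\delta}$, $\delta=\delta(\mu)>0$\\
\hline
$2n^{1-\alpha}$, $0<\alpha\le1/4$ & $r\ge2$ fixed & $\Omega(n^{\alpha}\log n)$ & $n^{O(\sqrt{\alpha}\log(r/\alpha))}$\\
\hline
$n/10$ & $2\le r\le n^{1/4}$ & $\Omega(r\log n)$ & $2^{O(\sqrt{\log n\cdot\log(r\log n)})}$\\
\hline
\end{tabular}
\caption{Download cost of~$(n,r,n)$-schemes as~$n\to\infty$, with~$C,\mu,\alpha$ fixed.}
\label{tab:summary}
\end{table}

\section{Lower bounding the download cost}\label{sec:lower}

In this section we first construct a coupling which applies to every scheme. We then use it for exact computation and for approximate computation.

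\subsection{Many users behind one upload}

Fix an integer~$\ell\ge1$. Draw~$\tX$, and then draw pairs~$(X^1,K^1),\ldots,(X^\ell,K^\ell)$ independently from the distribution of~$(X,K)$ given~$\tX$. Each triple~$(X^j,\tX,K^j)$ is distributed as in a real execution, so a single answer serves~$\ell$ users at once. Write~$\bK=(K^1,\ldots,K^\ell)$.

For a set~$\cT\subseteq[n]$ of size~$t$, let~$Z$ be the~$\ell\times t$ matrix with rows~$Z_j=X^j_\cT$. For~$j\ne j'$, conditional independence gives
\begin{equation}\label{eq:gram}
\bE\ip{Z_j}{Z_{j'}}^2=\sum_{i,i'\in\cT}\bE\big(\bE[X_iX_{i'}\mid\tX]\big)^2.
\end{equation}
This is the only place where privacy enters this section.

Let~$w$ be a finitely supported random coefficient vector indexed by~$\cT$ (and zero elsewhere), independent of all the above. Let~$\cA$ be the answer to~$f_w$, and let~$F\triangleq(\bK,w,\cA)$ be everything that the~$\ell$ users know. Finally, draw~$Z'$ from the distribution of~$Z$ given~$F$, conditionally independently of~$Z$. Thus~$(Z',F)$ and~$(Z,F)$ have the same distribution. Conditional copies of this kind are a standard tool for information inequalities~\cite{zy}.

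\begin{lemma}\label{lem:copies}
For any i.i.d.\ data over a finite alphabet and any~$t\in[n]$, there is a set~$\cT$ of size~$t$ such that, for every distribution of~$w$ and every~$j\in[\ell]$,
\begin{align}
I(w;Z,Z')&\le D,\label{eq:infow}\\
I(Z_j;Z'_j)&\le D+\frac tn\Big(I(X;K)+(\ell-1)I(\tX;K)\Big).\label{eq:infoz}
\end{align}
\end{lemma}
\begin{proof}
The pairs are independent given~$\tX$, so the chain rule and data processing give
\[
I(X^1;\bK)\le I(X^1;K^1)+I(\tX;K^2,\ldots,K^\ell)\le I(X;K)+(\ell-1)I(\tX;K).
\]
By Han's inequality~\cite[Ch.~17]{ct}, the average of~$H(X^1_\cT\mid\bK)$ over all~$t$-sets is at least~$\frac tnH(X^1\mid\bK)$. Since the data is i.i.d., some~$\cT$ satisfies~$I(Z_1;\bK)\le\frac tnI(X^1;\bK)$. By symmetry, the same bound holds for every row.

Since~$w$ is independent of~$(Z,\bK)$, we have~$I(F;Z\mid\bK)=I(\cA;Z\mid\bK,w)\le D$. Hence~$I(Z_j;Z_j')\le I(Z_j;F)\le I(Z_j;\bK)+D$, which gives~\eqref{eq:infoz}. Moreover,
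\[
I(w;Z,Z')\le I(w;Z'\mid Z,\bK)\le I(F,Z;Z'\mid\bK)=I(F;Z'\mid\bK)=I(F;Z\mid\bK)\le D.\qedhere
\]
\end{proof}

\subsection{Exact computation}

In an exact scheme, $w$ lies in the kernel of~$Z-Z'$. By~\eqref{eq:infoz} this matrix has many nonzero entries, and privacy then forces it to have high rank.

\begin{theorem}\label{thm:exact}
For every~$(n,2,W)$-scheme, every~$\ell\in[n]$ and every~$0<\delta<1/2$,
\[
D\ge\min\Big\{\frac{\delta^2\ell}{2}\log(2W+1),\ \ (1-h(\delta))n-I(X;K)-(\ell-1)I(\tX;K)\Big\}.
\]
\end{theorem}
\begin{proof}
Take~$t=n$ and~$w$ uniform on~$\{-W,\ldots,W\}^n$. Let~$\delta'$ be the expected fraction of entries in which~$Z$ and~$Z'$ differ. Each row of~$Z$ is uniform, so Fano's inequality for each entry and the concavity of~$h$ give
\[
\frac1\ell\sum_jI(Z_j;Z_j')\ge(1-h(\delta'))n.
\]
If~$\delta'\le\delta$, then~\eqref{eq:infoz} shows that~$D$ is at least the second term.

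Suppose that~$\delta'>\delta$, and let~$\Delta=Z-Z'$, so that~$\bE\|\Delta\|_F^2\ge4\delta\ell n$. Let~$\|\cdot\|_4$ denote the Schatten $4$-norm, i.e., the~$4$-norm of the singular values. By privacy, the right side of~\eqref{eq:gram} equals~$n$, and so
\[
\bE\|Z\|_4^4=\bE\|ZZ^\intercal\|_F^2=\ell n^2+\ell(\ell-1)n\le2\ell n^2.
\]
The triangle inequality gives~$\bE\|\Delta\|_4^4\le32\ell n^2$. Applying Cauchy-Schwarz to the singular values and then to the expectation,
\[
\bE\rank\Delta\ge\frac{(\bE\|\Delta\|_F^2)^2}{\bE\|\Delta\|_4^4}\ge\frac{\delta^2\ell}{2}.
\]

By correctness, $Zw$ is a function of~$F$, and hence~$\Delta w=0$ with probability one. Given~$\Delta$, this equation determines~$w$ from some~$n-\rank\Delta$ of its entries. Therefore~$I(w;Z,Z')\ge\bE\rank\Delta\cdot\log(2W+1)$, and~\eqref{eq:infow} shows that~$D$ is at least the first term.
\end{proof}

\begin{corollary}\label{cor:exact}
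Consider an~$(n,r,W)$-scheme with~$r\ge2$.
\begin{enumerate}
\item If~$M\le n/4$, then~$D\ge\min\big\{\frac n4,\frac{n\log(2W+1)}{1600M}\big\}$.
\item If~$I(\tX;K)=0$, then~$D\ge(1-o(1))n-I(X;K)$ as~$W\to\infty$, for any~$M$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim take~$\delta=1/10$, so that~$h(\delta)<1/2$, and~$\ell=\lfloor n/(4M)\rfloor\ge n/(8M)$. Both mutual informations are at most~$M$. For the second take~$\ell=n$ and~$\delta=\sqrt{2/\log(2W+1)}$.
\end{proof}

Suppose that the key is independent of the data, and that each key value acts as a permutation of~$\{\pm1\}^n$. Then~$I(X;K)=I(\tX;K)=0$. For all such encodings, including~\eqref{eq:mask}, downloading the entire upload is thus asymptotically optimal as~$W\to\infty$.

\subsection{Approximate computation and small leakage}

We next show that the obstacle is not caused by exact answers, large coefficients, binary data or zero leakage. Let the~$X_i$ be i.i.d.\ over a finite set of reals, shifted and scaled so that
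\[
\bE X_i=0,\qquad\bE X_i^2=1,\qquad|X_i|\le\beta.
\]
Note that~$\beta\ge1$, and that~$\beta\le\sqrt3$ suffices for the uniform distribution on any interval of at least two integers. A \textit{signed~$t$-sum} is a function~$f_w$ in which~$t$ coefficients are~$\pm1$ and the others are zero. For~$0<\rho\le1$, a scheme is \textit{$\rho$-accurate} if its mean squared error on each signed~$t$-sum is at most~$(1-\rho)t$. This is a weak requirement, since the constant output~$0$ has mean squared error~$t$.

\begin{theorem}\label{thm:approx}
Let~$a\triangleq(\rho/(64\beta^2))^2$. Suppose that a scheme is~$\rho$-accurate for signed~$t$-sums, that~$I(X_i,X_{i'};\tX)\le\epsilon$ for all~$i\ne i'$, and that~$I(X;K)\le an$. Then
\[
D>a^2\min\Big\{t,\ \frac1\epsilon,\ \frac{n}{I(\tX;K)}\Big\},
\]
where a fraction with denominator zero is infinite.
\end{theorem}

The proof replaces the rank argument by the concentration of a quadratic form in~$w$, and is given in Appendix~\ref{app:approx}. For short side information the bound is tight.

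\begin{corollary}\label{cor:tight}
For every fixed~$r\ge2$ there are~$c,C>0$ such that the following holds for uniform bits, $0\le\epsilon\le1$, and~$C\log n\le M\le cn/t$. Among~$\frac13$-accurate schemes for signed~$t$-sums with side information~$M$ and with~$I(X_\cR;\tX)\le\epsilon$ for all~$r$-sets~$\cR$, the least download cost is~$\Theta(\min\{t,1/\epsilon\})$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:approx}. To get~$D=t$, use~\eqref{eq:mask} and download the~$t$ relevant entries.

If~$1/\epsilon<t$, let~$T=\lceil2^{r+1}/\epsilon\rceil$. The user uploads a list of~$T$ vectors, with~$X$ at a secret uniform position~$K$ and independent uniform vectors elsewhere. Given the list, $X_\cR$ follows the empirical distribution~$\hat p$ of the~$T$ restrictions to~$\cR$. By Jensen's inequality,
\[
I(X_\cR;\tX)\le\log\Big(2^r\,\bE\sum_z\hat p(z)^2\Big)=\log\Big(1+\frac{2^r-1}{T}\Big)\le\epsilon.
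\]
The provider returns the sign of~$f_w$ on each vector, with ties counted as positive. The user multiplies the~$K$-th sign by~$\bE|f_w(X)|$. The mean squared error is~$t-(\bE|f_w(X)|)^2$, which is at most~$2t/3$ by H\"older's inequality and~$\bE f_w(X)^4\le3t^2$.
\end{proof}

Theorem~\ref{thm:approx} also applies to finite fields in which wrap-around does occur.

\begin{corollary}\label{cor:prime}
There is~$c>0$ such that the following holds for every prime~$p\ge11$. Let~$X$ be uniform on~$\{\pm1\}^n\subseteq\bF_p^n$. Every~$2$-subset private scheme with~$M\le cn$ which computes all linear functions over~$\bF_p$ without error has~$D\ge c\min\{p^2,n/M\}$.
\end{corollary}
\begin{proof}
Let~$t=\min\{n,\lfloor p^2/96\rfloor\}$, and estimate a signed~$t$-sum~$f$ by its residue in~$(-p/2,p/2)$. The error is zero if~$|f|<p/2$, and at most~$2|f|$ otherwise. Its mean square is thus at most~$16\,\bE f^4/p^2\le48t^2/p^2\le t/2$. Apply Theorem~\ref{thm:approx} with~$\rho=1/2$.
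\end{proof}

In contrast, for data which is uniform on all of~$\bF_p^n$, the scheme of~\cite{drr} performs the same task with~$M,D=O(\log(np))$.

\section{Lowering download cost with longer side information}\label{sec:schemes}

We now keep the encoding~\eqref{eq:mask}, but let the user store a few data bits at positions which depend on the key. We begin with a general reduction, and then apply it for~$r\le3$ and for arbitrary~$r$.

\subsection{Masks which are close to a subspace}

\begin{definition}
Vectors~$v_1,\ldots,v_R\in\{0,\pm1\}^n$ form an \emph{$(R,s)$-dictionary} for~$G$ if every mask~$e(k)$ agrees with some vector in their real span in all but at most~$s$ positions.
\end{definition}

In other words, the matrix of all masks is the sum of a low-rank matrix and a matrix with sparse rows, i.e., it is not \textit{rigid}~\cite{valiant}. The next lemma uses this decomposition as in Valiant's model of common bits: the low-rank part is served by a common message, and the sparse part by direct access to a few inputs. Here the positions of these inputs remain secret.

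\begin{lemma}\label{lem:dict}
Suppose that any~$r$ columns of~$G\in\bF_2^{m\times n}$ are linearly independent, and that~$G$ has an~$(R,s)$-dictionary. Then for every~$W$ there is an~$(n,r,W)$-scheme with~$M\le m+s$ and~$D\le R\lceil\log(2nW+1)\rceil$.
\end{lemma}
\begin{proof}
For each key~$k$, fix a vector~$y(k)=\sum_jc_j(k)v_j$ which agrees with~$e(k)$ outside a set~$\cE(k)$ of size at most~$s$. The user uploads~$\tX$ as in~\eqref{eq:mask}, which is~$r$-subset private, and keeps~$k$ and~$\tX_{\cE(k)}$. The provider returns the values~$f_w(\tX\odot v_j)$ for~$j\in[R]$, each of which is an integer in~$[-nW,nW]$. The user computes
\[
f_w(X)=\sum_{j=1}^Rc_j(k)f_w(\tX\odot v_j)+\sum_{i\in\cE(k)}w_i\tX_i\big(e_i(k)-y_i(k)\big).\qedhere
\]
\end{proof}

\begin{remark}
The side information can be made independent of the data at the price of~$s$ more bits of upload and download. The user encrypts the stored bits, padded to length~$s$, with a one-time pad, keeps the pad, and lets the provider append the ciphertext to its answer.

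The scheme also tolerates~$S$ stragglers with~$R+S$ workers who only apply~$f_w$, as in~\cite{drr}. Worker~$i$ stores~$\sum_ji^{j-1}(\tX\odot v_j)$, and any~$R$ responses determine the answer by interpolation.
\end{remark}

\subsection{The case~$r\le3$}

Here we take~$G$ to generate a first-order Reed-Muller code, so that the masks are the rows of the Walsh-Hadamard matrix and their negations. The dictionary below is the decomposition of Alman and Williams~\cite{aw}, whose short proof we include in the form that Lemma~\ref{lem:dict} needs.

\begin{theorem}\label{thm:hadamard}
For every~$\mu>0$ there is~$\delta>0$ such that, for all large~$n$ and all~$W$, there is an~$(n,3,W)$-scheme with~$M\le n^\mu$ and~$D\le n^{1-\delta}\log(2nW+1)$.
\end{theorem}
\begin{proof}
Let~$\nu=\lceil\log n\rceil$, and index the coordinates by distinct sets~$A\subseteq[\nu]$. A key consists of a set~$B\subseteq[\nu]$ and a sign, and its mask is~$\pm((-1)^{|A\cap B|})_A$. The columns of~$G$ are distinct and share an entry equal to~$1$, so any three are linearly independent.

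Fix~$0<\gamma<1/12$ with~$h(6\gamma)<\mu$. Call a set \textit{typical} if its size is within~$\gamma\nu$ of~$\nu/2$. The dictionary consists of the masks of atypical~$B$ (with positive sign), the unit vectors at atypical~$A$, and the vectors~$(\mathbf{1}[J\subseteq A])_A$ for~$|J|\le(1/2-\gamma)\nu$. Its size is at most~$5\cdot2^{h(1/2-\gamma)\nu}$.

Let~$P$ be a real polynomial of degree at most~$(1/2-\gamma)\nu$ such that~$P(j)=(-1)^j$ for all integers~$j\in[2\gamma\nu,(1/2+\gamma)\nu]$. For typical~$B$, the vector~$(P(|A\cap B|))_A$ is spanned by the dictionary vectors of the third kind. After correcting it at atypical~$A$, it differs from the mask only at typical~$A$ with~$|A\cap B|<2\gamma\nu$. Such an~$A$ differs from the complement of~$B$ in
\[
2|A\cap B|+\nu-|A|-|B|\le6\gamma\nu
\]
elements, so~$s\le2^{h(6\gamma)\nu}$. Lemma~\ref{lem:dict} gives the claim for any~$0<\delta<1-h(1/2-\gamma)$.
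\end{proof}

\subsection{Arbitrary~$r$}

For larger~$r$ we use a matrix~$G$ with sparse columns, in the style of Siegel's hash functions~\cite{siegel}. Each mask entry is then the parity of a few key bits. As in~\cite{aw}, we interpolate this parity on the likely values of their sum. A shift which depends on the key makes the approximation work for every key. This matters because discarding bad keys would break perfect privacy.

\begin{theorem}\label{thm:general}
Let~$u\ge1$ be an integer and~$0<\theta\le1/2$, and define
\[
b\triangleq\lceil r(2n)^{2/u}\rceil,\qquad d\triangleq\min\big\{u,\big\lfloor\sqrt{2u\ln(2/\theta)}\big\rfloor\big\}.
\]
For every~$W$ there is an~$(n,r,W)$-scheme with
\[
M\le ub+\theta n\qquad\text{and}\qquad D\le\binom udb^d\,\lceil\log(2nW+1)\rceil.
\]
\end{theorem}
\begin{proof}
Choose~$a_{i,j}\in[b]$ independently and uniformly for~$i\in[n]$ and~$j\in[u]$. Index the rows of~$G$ by~$[u]\times[b]$, and let column~$i$ have its ones at the positions~$(j,a_{i,j})$. A set of~$\kappa$ columns sums to zero only if, for every~$j$, its~$\kappa$ symbols~$a_{i,j}$ can be split into equal pairs. This is impossible for odd~$\kappa$. For even~$\kappa\le r$ its probability is at most
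\[
\big((\kappa-1)!!\,b^{-\kappa/2}\big)^u\le(r/b)^{\kappa u/2}\le(2n)^{-\kappa}.
\]
Since~$\sum_{\kappa=1}^rn^\kappa(2n)^{-\kappa}<1$, we may fix the~$a_{i,j}$ so that any~$r$ columns are linearly independent.

For every~$J\subseteq[u]$ of size~$d$ and every~$c\in[b]^J$, include in the dictionary the indicator vector of
\[
\{i\in[n]: a_{i,j}=c_j\text{ for all }j\in J\}.
\]
There are~$\binom udb^d$ such vectors. Their span contains every vector whose~$i$-th entry is a function of~$(a_{i,j})_{j\in J}$, for any fixed~$J$ of size at most~$d$.

Fix a key, and write it as signs~$g_{j,c}$, so that its mask is~$e_i=\prod_jg_{j,a_{i,j}}$. For~$\sigma\in\{\pm1\}^u$ let~$z_i=\sum_j\sigma_jg_{j,a_{i,j}}$. Then
\[
e_i=(-1)^{(u-z_i)/2}\prod_j\sigma_j.
\]
Let~$\tau=\sqrt{2u\ln(2/\theta)}$. For uniform~$\sigma$, Hoeffding's inequality gives~$\Pr(|z_i|>\tau)\le\theta$ for each~$i$. Hence we may fix~$\sigma$ so that~$|z_i|\le\tau$ for all but at most~$\theta n$ indices.

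At most~$d+1$ integers~$z\equiv u\pmod2$ satisfy~$|z|\le\min\{u,\tau\}$. So there is a real polynomial~$P$ of degree at most~$d$ with~$P(z_i)=e_i$ whenever~$|z_i|\le\tau$. Each term in the expansion of~$P(z_i)$ involves~$a_{i,j}$ for at most~$d$ values of~$j$. Therefore~$(P(z_i))_{i}$ lies in the span of the dictionary, and Lemma~\ref{lem:dict} applies.
\end{proof}

\begin{corollary}\label{cor:params}
For every~$W$ there are~$(n,r,W)$-schemes with the following parameters.
\begin{enumerate}
\item For~$n\ge4$, $2\le r\le n$ and~$0<\theta\le1/2$,
\[
M\le\theta n+4(r\log n)^3,\qquad D\le2^{O\left(\sqrt{\log n\cdot\log(r\log n)\cdot\log(1/\theta)}\right)}\log(2nW+1).
\]
\item For fixed~$r\ge2$, fixed~$0<\alpha\le1/4$ and large~$n$,
\[
M\le2n^{1-\alpha},\qquad D\le n^{O(\sqrt\alpha\log(r/\alpha))}\log(2nW+1).
\]
\end{enumerate}
The implied constants are absolute.
\end{corollary}
\begin{proof}
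For the first claim let~$L=\log(r\log n)$, so that~$2\le L\le2\log n$, and take~$u=\lceil\log(2n)/L\rceil$. Then~$u\le2\log n$ and~$b\le2r(r\log n)^2$, so~$ub\le4(r\log n)^3\le2^{4L}$. Since~$u=O((\log n)/L)$, we get
\[
\binom udb^d\le2^{4Ld}=2^{O(\sqrt{L\log n\log(1/\theta)})}.
\]

For the second take~$u=\lceil\log(2n)\rceil$ and~$\theta=n^{-\alpha}$. Then~$b\le4r$, and~$d\le2\sqrt\alpha\,u\le u$ for large~$n$. The function~$x\mapsto(4\mathrm{e}ru/x)^x$ increases on~$(0,u]$, so~$\binom udb^d\le(2\mathrm{e}r/\sqrt\alpha)^{2\sqrt\alpha\,u}$.
\end{proof}

\begin{remark}\label{rem:rigidity}
Lemma~\ref{lem:dict} and Corollary~\ref{cor:exact}, with~$W=n$, imply that every~$(R,s)$-dictionary for the Walsh-Hadamard masks has~$R(s+\log n)=\Omega(n)$. For~$s\ge\log n$ this has the order of the classical rigidity bound of Kashin and Razborov~\cite{kr}, which also relates rank to singular values. Corollary~\ref{cor:exact} may be seen as an analogue of that bound for arbitrary encodings, side information and decoders.
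\end{remark}

\section{Limits of long side information}\label{sec:long}

When~$M$ is linear in~$n$, the first part of Corollary~\ref{cor:exact} says little. The following bound remains effective in that range, and it grows with~$r$. Its proof uses the Cauchy-Schwarz method for discrepancy in communication complexity~\cite{bns}.

\begin{theorem}\label{thm:long}
Consider an~$r$-subset private scheme for uniform bits with~$M\le n/10$, which outputs~$f_w(X)$ with probability at least~$1/2$ for every~$w\in\{-1,0,1\}^n$. Then for every even~$s$ with~$2\le s\le r$,
\[
D\ge\min\Big\{\frac s2\log\frac n{4s},\ \frac n{40}\Big\}-5.
\]
In particular, $D=\Omega(r\log(2n/r))$ for~$r\ge2$ and large~$n$.
\end{theorem}
\begin{proof}
Let~$w$ be uniform on~$\{-1,0,1\}^n$, and let~$\omega$ be a primitive complex cube root of unity. For each fixed string~$y\in\{0,1\}^D$ define
\[
\Psi_y\triangleq\bE\big[\omega^{f_w(X)-\phi(y,K,f_w)}\mid\tX,w\big],
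\]
where we may assume that~$\phi$ is integer-valued. The answer~$\cA$ is a function of~$(\tX,w)$, and every power of~$\omega$ has real part at least~$-1/2$. Correctness thus gives~$\operatorname{Re}\bE\Psi_\cA\ge1/4$, and so
\begin{equation}\label{eq:sum}
\frac1{16}\le\bE|\Psi_\cA|^2\le\sum_y\bE|\Psi_y|^2.
\end{equation}

Draw~$(X^1,K^1)$ and~$(X^2,K^2)$ independently given~$\tX$, as in Section~\ref{sec:lower}. Then
\begin{equation}\label{eq:second}
\bE|\Psi_y|^2=\bE\big[\omega^{\ip w{X^1-X^2}}\chi_y(\bK,w)\big]
\end{equation}
for a function~$\chi_y$ of modulus one. We split this expectation according to whether~$\ip{X^1}{X^2}>n/2$.

Given~$(\tX,X^2)$, any~$r$ entries of~$X^1$ are uniform. The~$s$-th moment of~$\ip{X^1}{X^2}$ is therefore that of a sum of~$n$ independent signs, which is at most~$(sn)^{s/2}$. By Markov's inequality, the event~$\ip{X^1}{X^2}>n/2$ contributes at most~$(4s/n)^{s/2}$ in absolute value.

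Outside this event, $X^1-X^2$ is a vector~$z\in\{0,\pm2\}^n$ with at least~$n/4$ nonzero entries. For such~$z$ let~$p(\kappa,z)=\Pr(\bK=\kappa,\,X^1-X^2=z)$. A nonzero entry of~$z$ determines the corresponding entry of the uniform vector~$X^1$, so~$p(\kappa,z)\le2^{-n/4}$. The vectors~$z$ are distinct modulo~$3$, so the functions~$w\mapsto\omega^{\ip wz}$ are orthonormal. The remaining contribution to~\eqref{eq:second} is thus at most
\[
\sum_\kappa\bE_w\Big|\sum_zp(\kappa,z)\omega^{\ip wz}\Big|\le\sum_\kappa\Big(\sum_zp(\kappa,z)^2\Big)^{1/2}\le2^{-n/8}\sum_\kappa\sqrt{\Pr(\bK=\kappa)}\le2^{M-n/8},
\]
since~$\bK$ takes at most~$2^{2M}$ values.

Substituting in~\eqref{eq:sum} gives~$2^{-D-4}\le(4s/n)^{s/2}+2^{-n/40}$, which implies the bound. For the last claim, take the largest even~$s\le\min\{r,n/8\}$.
\end{proof}

Combining the three sections gives the threshold.

\begin{corollary}\label{cor:threshold}
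Let~$2\le r(n)\le n$ and~$1\le W(n)\le n^{O(1)}$. A sequence of~$(n,r,W)$-schemes with~$M=o(n)$ and~$D=n^{o(1)}$ exists if and only if~$r=n^{o(1)}$. Every such sequence has~$M=n^{1-o(1)}$.
\end{corollary}
\begin{proof}
For such a sequence, Theorem~\ref{thm:long} gives~$r=O(D)$, and Corollary~\ref{cor:exact} gives~$M=\Omega(n/D)$. Conversely, if~$r=n^{o(1)}$ then~$L=\log(r\log n)=o(\log n)$. Apply the first part of Corollary~\ref{cor:params} with~$\log(1/\theta)=\sqrt{(\log n)/L}$. Then~$\theta\to0$, so~$M=o(n)$, and
\[
\log D=O\big((L/\log n)^{1/4}\log n+\log\log n\big)=o(\log n).\qedhere
\]
\end{proof}

\section{Conclusion}

The combination of a logarithmic key and a polylogarithmic download achieved in~\cite{drr} depends on modular arithmetic. For integer linear functions of uniform bits, no one-round scheme which protects pairs attains it. Sublinear side information nevertheless allows subpolynomial download, precisely when~$r$ is subpolynomial.

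We have not determined the download exponent for~$M=n^\mu$ with~$0<\mu<1$. By Lemma~\ref{lem:dict}, a better lower bound for~$r=2$ would restrict low-rank plus sparse decompositions of the Walsh-Hadamard matrix beyond Remark~\ref{rem:rigidity}; see~\cite{alman} for recent work on its rigidity. We also do not know whether Theorem~\ref{thm:hadamard} holds for~$r\ge4$, or whether quadratic polynomials over the integers can be computed with~$M+D=o(n)$.

\appendices
\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

We use the following form of the variational formula for relative entropy~\cite[Ch.~4]{blm}. For finitely supported random variables~$U,V$, a real function~$\psi$ and~$\lambda>0$,
\begin{equation}\label{eq:dv}
\lambda\,\bE\psi(U,V)\le I(U;V)+\max_v\ln\bE\exp(\lambda\psi(U,v)),
\end{equation}
where the last expectation is over the marginal of~$U$. This holds with information in nats, and hence also in bits.

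Let~$\Lambda$ be the minimum in the theorem, and suppose for contradiction that~$D\le a^2\Lambda$. Let~$\ell=\lceil a\Lambda\rceil$, so that~$\ell-1\le a\Lambda\le\ell$. Take~$\cT$ from Lemma~\ref{lem:copies}, and let~$w$ be uniform on~$\{\pm1\}^\cT$. The lemma gives
\begin{equation}\label{eq:small}
I(w;Z,Z')\le a\ell\qquad\text{and}\qquad I(Z_j;Z_j')\le3at\quad\text{for all }j.
\end{equation}
Note that~$w$ is independent of~$Z$, and also of~$Z'$, although not of the pair.

\textit{Step 1: Removing large singular values.} By Pinsker's inequality, each term of~\eqref{eq:gram} with~$i\ne i'$ is at most~$2\beta^4\epsilon$. Each term with~$i=i'$ is at most~$\beta^4$. Hence the off-diagonal part~$Q$ of~$ZZ^\intercal$ satisfies
\[
\bE\|Q\|_F^2\le\ell(\ell-1)\beta^4t^2(1/t+2\epsilon)\le3a\beta^4\ell t^2.
\]
Split the singular value decomposition of~$Z$ as~$Z=B+C$, where~$C$ contains the terms whose squared singular values exceed~$2\beta^2t$. Split~$Z'=B'+C'$ in the same way.

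The diagonal entries of~$ZZ^\intercal$ are at most~$\beta^2t$. By Weyl's inequality, if the~$i$-th largest eigenvalue~$\xi$ of~$ZZ^\intercal$ exceeds~$2\beta^2t$, then the~$i$-th largest eigenvalue~$\zeta$ of~$Q$ satisfies~$\zeta\ge\xi/2\ge\beta^2t$. In that case~$\xi\le2\zeta^2/(\beta^2t)$. Summing over these eigenvalues gives
\begin{equation}\label{eq:tail}
\bE\|C\|_F^2\le\frac{2\,\bE\|Q\|_F^2}{\beta^2t}\le6a\beta^2\ell t.
\end{equation}

\textit{Step 2: Accuracy makes~$Bw$ and~$B'w$ correlated.} Each entry of~$Zw$ has second moment~$t$, and is estimated by a function of~$F$ with mean squared error at most~$(1-\rho)t$. Therefore
\begin{align}
\rho\ell t\le\bE\big|\bE[Zw\mid F]\big|^2&\le2\,\bE\big|\bE[Bw\mid F]\big|^2+2\,\bE|Cw|^2\nonumber\\
&\le2\,\bE\ip{Bw}{B'w}+12a\beta^2\ell t.\label{eq:acc}
\end{align}
The last step uses~\eqref{eq:tail}, the identity~$\bE|Cw|^2=\bE\|C\|_F^2$, and the fact that~$Bw$ and~$B'w$ are i.i.d.\ given~$F$.

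\textit{Step 3: $B$ and~$B'$ are nearly uncorrelated.} For fixed~$v\in[-\beta,\beta]^t$, Hoeffding's lemma gives~$\ln\bE\exp(\lambda\ip{Z_j}{v})\le\lambda^2\beta^4t/2$. Using~\eqref{eq:dv} and~\eqref{eq:small} with~$\lambda=\sqrt{6a}/\beta^2$, we get~$\bE\ip{Z_j}{Z_j'}\le\sqrt{6a}\,\beta^2t$. Now
\[
\ip B{B'}=\ip Z{Z'}-\ip C{Z'}-\ip B{C'},
\]
and~$\bE\|B\|_F^2\le\bE\|Z\|_F^2=\bE\|Z'\|_F^2=\ell t$. By Cauchy-Schwarz, \eqref{eq:tail} and~$\beta\ge1$,
\begin{equation}\label{eq:uncorr}
\bE\ip B{B'}\le3\sqrt{6a}\,\beta^2\ell t.
\end{equation}

\textit{Step 4: Multiplying by~$w$ adds little correlation.} Let~$V=B+B'$, whose squared singular values~$\xi_1,\ldots,\xi_\ell$ are at most~$\tau\triangleq8\beta^2t$. Fix a value~$v$ of~$V$, let~$0<\lambda\le1/(4\tau)$, and let~$g$ be a standard Gaussian vector in~$\mathbb{R}^\ell$. As in~\cite{hkz},
\[
\bE_w\mathrm{e}^{\lambda|vw|^2}=\bE_g\bE_w\mathrm{e}^{\sqrt{2\lambda}\ip{v^\intercal g}{w}}\le\bE_g\mathrm{e}^{\lambda|v^\intercal g|^2}=\prod_i(1-2\lambda\xi_i)^{-1/2}\le\mathrm{e}^{\lambda\|v\|_F^2+2\ell\lambda^2\tau^2},
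\]
where the last step uses~$-\ln(1-x)\le x+x^2$ on~$[0,1/2]$. Apply~\eqref{eq:dv} and~\eqref{eq:small} with~$\psi(w,v)=|vw|^2-\|v\|_F^2$ and~$\lambda=\sqrt a/(4\tau)$. This gives
\[
\bE\big(|Vw|^2-\|V\|_F^2\big)\le\frac{a\ell}{\lambda}+2\ell\lambda\tau^2=36\sqrt a\,\beta^2\ell t.
\]
Since~$\bE|Bw|^2=\bE\|B\|_F^2$, and likewise for~$B'$, the left side equals~$2\,\bE\ip{Bw}{B'w}-2\,\bE\ip B{B'}$. Combining this with~\eqref{eq:acc} and~\eqref{eq:uncorr}, and using~$a\le\sqrt a$, we obtain
\[
\rho\le(36+6\sqrt6+12)\sqrt a\,\beta^2<64\sqrt a\,\beta^2=\rho,
\]
a contradiction. \hfill$\square$

\end{document}
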